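\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pow}{\mathsf{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Low-SNR Cost of Quantizing a Noncoherent Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity per unit-energy of the memoryless noncoherent Rayleigh-fading channel when its output is quantized by the best $K$-level quantizer. It is a fraction $c_K$ of the unquantized value, where $c_1=0$ and $c_{K+1}=e^{c_K-1}$. A one-bit quantizer thus costs exactly a factor $e$, or 4.34~dB. We also find the second term of the capacity at low signal-to-noise ratio, and the capacity per unit-energy with correlated antennas whose outputs are quantized jointly. For memoryless single-antenna fading of arbitrary finite-power law with receiver side information, we characterize when quantization causes no loss. Finally, for stationary ergodic Rayleigh fading and a time-invariant one-bit quantizer, the factor $e$ remains exact if the normalized prediction error of the fading is at least $0.7$, and the loss is never less than 3~dB.
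\end{abstract}

\section{Introduction}
We ask how much energy a noncoherent receiver wastes by representing each output of a fading channel with one of $K$ symbols. The question matters in wideband systems, where fast sampling calls for coarse analog-to-digital conversion and where the signal-to-noise ratio (SNR) per sample is small. The relevant figure of merit is then the capacity per unit-energy \cite{verdu90}.

On the Gaussian channel, sign quantization multiplies this quantity by $2/\pi$ \cite{viterbi}. Koch and Lapidoth showed that an asymmetric threshold removes the loss \cite{KL13}, and Zhang, Willems, and Huang showed that a threshold on the output magnitude does so too \cite{zhang}. For Rayleigh fading, Koch and Lapidoth proved that the best one-bit quantizer causes no loss if the receiver knows the fading, and a strictly positive loss if it does not \cite[Th.~1]{KL12}, \cite[Th.~5]{KL13}. Their proof bounds the retained fraction by $1/e$ in the limit of large input amplitudes. For finite amplitudes it relies on the unquantized channel, so the size of the loss is not determined. Other low-SNR studies of quantized fading channels, such as \cite{mezghani,gursoy}, fix the quantizer or detector in advance. We are not aware of an earlier determination of the loss under the optimal quantizer.

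Here we show that the retained fraction is exactly $1/e$. For one bit this is a short step beyond the computation in \cite{KL12}, and we carry it further in four directions. First, for memoryless Rayleigh fading we solve the problem for every number of levels and obtain the second term of the low-SNR capacity. Second, we find the capacity per unit-energy for any number of arbitrarily correlated, jointly quantized antennas. Third, for memoryless single-antenna channels we derive both parts of \cite[Th.~1]{KL12} from one necessary and sufficient condition, which covers every finite-power fading law and all side information at the receiver. Fourth, we show that for a time-invariant one-bit quantizer, moderate memory in the Rayleigh fading leaves the fraction $1/e$ unchanged, while strong memory increases it, though never beyond $1/2$.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results for memoryless fading. Section~\ref{sec:memory} treats fading with memory. The proofs occupy Sections~\ref{sec:p1}--\ref{sec:p4}.

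\section{Channel Model and Capacity per Unit-Energy}
\label{sec:model}
The input $x_k\in\mathbb{C}$ produces the unquantized and quantized outputs
\begin{equation}
\tilde Y_k=H_kx_k+Z_k,\qquad Y_k=f(\tilde Y_k). \label{eq:channel}
\end{equation}
The noise $\{Z_k\}$ is independent and identically distributed (i.i.d.) $\CN(0,\sigma^2)$, where $\CN$ denotes the proper complex Gaussian law. It is independent of the fading $\{H_k\}$. Unless stated otherwise, the fading is i.i.d.\ $\CN(0,1)$ and neither terminal knows its realization. A \emph{$K$-level quantizer}, $K\ge2$, is a Borel map $f$ into $\{0,\ldots,K-1\}$ that does not depend on $k$. Its \emph{cells} are the sets $f^{-1}(i)$. It is \emph{radial} if each cell is of the form $\{a\le|\tilde y|^2<b\}$. Logarithms are natural.

The capacity per unit-energy $\dot C_K(0)$ is the supremum of the numbers $R$ with the following property: there are quantizers and codes of unrestricted length, with $M$ codewords of energy at most $\mathcal{E}$, such that $\liminf(\log M)/\mathcal{E}\ge R$ and the error probability vanishes as $\mathcal{E}\to\infty$. For memoryless fading, the capacity at average power $\Pow$ is $C_K(\Pow)=\sup I(X;Y)$, the supremum being over $f$ and over inputs with $\E|X|^2\le\Pow$. In this case \cite[Ths.~2, 3]{verdu90}, \cite[Sec.~II]{KL13}
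\begin{equation}
\dot C_K(0)=\lim_{\Pow\downarrow0}\frac{C_K(\Pow)}{\Pow}
=\sup_{\xi\ne0,\,f}\frac{D(P_{Y|X=\xi}\|P_{Y|X=0})}{|\xi|^2}, \label{eq:verdu}
\end{equation}
where $D(\cdot\|\cdot)$ is relative entropy. The same formula holds for vector inputs, with $\|\xi\|^2$ in the denominator. It also holds with memoryless receiver side information $V$, with $(Y,V)$ in place of $Y$. Without quantization, the capacity per unit-energy of \eqref{eq:channel} is $1/\sigma^2$ \cite{verdu02}.

\section{Main Results}
\label{sec:main}
Let $c_1=b_1=0$, and define for $K\ge2$
\begin{equation}
c_K=e^{c_{K-1}-1},\qquad
b_K=(1-c_K)\log\frac1{1-c_K}+c_Kb_{K-1},\qquad
\kappa_K=b_K\sum_{j=1}^{K-1}(1-c_j). \label{eq:const}
\end{equation}

\begin{theorem}
\label{thm:main}
Consider the noncoherent channel \eqref{eq:channel} with i.i.d.\ Rayleigh fading, and fix $K\ge2$.
\begin{enumerate}
\item The capacity per unit-energy is
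\begin{equation}
\dot C_K(0)=\frac{c_K}{\sigma^2}.
\end{equation}
In particular, $\dot C_2(0)=1/(e\sigma^2)$.
\item As $\Pow\downarrow0$,
\begin{equation}
C_K(\Pow)=\frac{\Pow}{\sigma^2}\left(c_K-\frac{\kappa_K+o(1)}{\log(\sigma^2/\Pow)}\right).
\end{equation}
On-off keying with a radial quantizer achieves both terms.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p1}.
\end{IEEEproof}

With one, two, and three bits the retained fractions are $c_2\approx0.368$, $c_4\approx0.626$, and $c_8\approx0.790$. The corresponding losses are 4.34, 2.03, and 1.02~dB. For one bit, $\kappa_2\approx0.290$. The sequence $c_K$ increases to one, and $(1-c_{K+1})^{-1}-(1-c_K)^{-1}\to1/2$, so $1-c_K\sim2/K$.

For several antennas we need the following functional of a nonnegative random variable $G$:
\begin{equation}
R_K(G)=\sup_{\mathbf t}\sum_{i=0}^{K-1}t_i\Pr(t_i\le G<t_{i+1}). \label{eq:RK}
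\end{equation}
Here and below, $\mathbf t$ ranges over the vectors with $0=t_0\le t_1\le\cdots\le t_{K-1}<t_K=\infty$. Thus $R_K(G)$ is the largest mean that remains when $G$ is rounded down to one of $K$ values.

\begin{theorem}
\label{thm:mimo}
In \eqref{eq:channel}, let $x_k\in\mathbb{C}^{n_T}$ and $Z_k\sim\CN(0,\sigma^2I_{n_R})$. Let $\{H_k\}$ be i.i.d.\ $n_R\times n_T$ matrices, unknown to both terminals, whose entries are jointly circularly-symmetric Gaussian with arbitrary covariance. If the vector $\tilde Y_k$ is quantized jointly to $K$ levels, then
\begin{equation}
\dot C_K(0)=\frac1{\sigma^2}\sup_{\|u\|=1}R_K\bigl(\|Hu\|^2\bigr)
\ \ge\ c_K\,\frac{\lambda_{\max}(\E[H^\dagger H])}{\sigma^2}, \label{eq:mimo}
\end{equation}
where $\lambda_{\max}$ denotes the largest eigenvalue.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p2}.
\end{IEEEproof}

The last fraction in \eqref{eq:mimo} is the unquantized capacity per unit-energy \cite{verdu02}. Among these channels, the single-antenna channel therefore suffers the largest relative loss. For example, with $n_T=1$ and two independent unit-variance receive branches, one bit yields $\sigma^2\dot C_2(0)=\max_t t(1+t)e^{-t}\approx0.840$, which is $42\%$ of the unquantized value.

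We next return to one antenna and drop the assumption that the fading is Gaussian.

\begin{theorem}
\label{thm:iff}
Let the pairs $(H_k,V_k)$ be i.i.d.\ and independent of the noise, where $H_k\in\mathbb{C}$ satisfies $\E|H_k|^2=1$ and $V_k$ takes values in a Euclidean space. Suppose that $V_k$ is known to the decoder and to the quantizer, so that $Y_k=f(\tilde Y_k,V_k)$, but not to the transmitter. Then $\dot C_K(0)\le1/\sigma^2$. Equality holds if, and only if, for almost every $v$ the conditional law of $|H|$ given $V=v$ is concentrated on zero and at most $K-1$ positive numbers.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p3}.
\end{IEEEproof}

For $K=2$ and Rayleigh fading, the choices $V=H$ and $V=0$ give the two parts of \cite[Th.~1]{KL12}. Theorem~\ref{thm:iff} also shows that the coherent result is fragile. If $H$ has a density given the receiver's estimate, then every finite $K$ entails a loss, however accurate the estimate is.

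\section{Fading with Memory}
\label{sec:memory}
Now let $\{H_k\}$ be a stationary, ergodic, circularly-symmetric Gaussian process of unit variance. Define its predictor, its prediction error, and its one-step correlation by
\[
\hat H_k=\E[H_k\mid H_{k-1},H_{k-2},\ldots],\qquad
\epsilon^2=\E|H_k-\hat H_k|^2,\qquad \rho=|\E[H_2H_1^*]|.
\]

\begin{theorem}
\label{thm:memory}
For this noncoherent channel with a time-invariant one-bit quantizer, the following hold.
\begin{enumerate}
\item We have $1/(e\sigma^2)\le\dot C_2(0)\le1/(2\sigma^2)$. The upper bound remains valid if the fading is revealed to the decoder but not to the quantizer.
\item If $\epsilon^2\ge0.7$, then $\dot C_2(0)=1/(e\sigma^2)$.
\item If $\rho\ge0.96$, then $\dot C_2(0)>1/(e\sigma^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p4}.
\end{IEEEproof}

By Part~1), the absence of loss in the coherent case depends on the quantizer's knowledge of the fading: informing the decoder alone leaves a loss of at least 3~dB. For Gauss--Markov fading $\epsilon^2=1-\rho^2$, so Part~2) covers all $\rho\le0.54$. The constants $0.7$, $0.96$, and $1/2$ are not claimed to be optimal.

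\section{Proof of Theorem~\ref{thm:main}}
\label{sec:p1}
In all proofs we rescale so that $\sigma^2=1$. We write $s$ for the energy of the input $\xi$, and $p=(p_i)$ and $q=(q_i)$ for the laws of $Y$ under the inputs $\xi$ and $0$. Cells of probability zero are omitted from sums.

For $\eta=0$, the following lemma is the classical optimality of likelihood-ratio quantizers \cite{tsitsiklis}, whose one-bit case is used in \cite{KL12}. Part~2) requires $\eta>0$.

\begin{lemma}
\label{lem:lr}
Let $P$ and $Q$ be mutually absolutely continuous probability measures, let $\Lambda=\mathrm dP/\mathrm dQ$, and let $\eta\ge0$. Any partition into $K$ cells $A_i$ can be replaced by a partition into at most $K$ cells, each the preimage of an interval under $\Lambda$, without decreasing
\begin{equation}
\sum_iP(A_i)\log\frac{P(A_i)}{Q(A_i)+\eta}. \label{eq:Feta}
\end{equation}
\end{lemma}
\begin{IEEEproof}
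Since $\log z\ge1-1/z$, we have for $a>0$ and $x,y\ge0$
\begin{equation}
x\log(x/y)\ge x(1+\log a)-ay, \label{eq:tangent}
\end{equation}
with equality if $a=x/y$. Discard the null cells and put $a_i=P(A_i)/(Q(A_i)+\eta)$. Then \eqref{eq:Feta} equals
\[
\sum_i\int_{A_i}\bigl[(1+\log a_i)\Lambda-a_i\bigr]\dd Q-\eta\sum_ia_i.
\]
Keep the $a_i$ fixed and reassign each point to the smallest index that maximizes the bracket. This does not decrease the expression. The brackets are affine in $\Lambda$, so the new cells are preimages of intervals. By \eqref{eq:tangent}, the value of \eqref{eq:Feta} for the new cells is at least the new value of the expression.
\end{IEEEproof}

\subsection{Part 1)}
Under the input $\xi\neq0$, the variable $|\tilde Y|^2$ is exponential with mean $1+s$, and the likelihood ratio is strictly increasing in $|\tilde y|$. By Lemma~\ref{lem:lr}, it suffices to consider the cells
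\begin{equation}
(1+s)t_i\le|\tilde y|^2<(1+s)t_{i+1},\qquad i=0,\ldots,K-1. \label{eq:radial}
\end{equation}
With $\Delta_i=t_{i+1}-t_i$, their probabilities are
\[
p_i=e^{-t_i}\bigl(1-e^{-\Delta_i}\bigr),\qquad
q_i=e^{-(1+s)t_i}\bigl(1-e^{-(1+s)\Delta_i}\bigr).
\]
Consequently,
\begin{equation}
\log\frac{p_i}{q_i}=st_i-\log\frac{1-e^{-(1+s)\Delta_i}}{1-e^{-\Delta_i}}\le st_i. \label{eq:cell}
\end{equation}
Averaging with respect to $p$ gives
\begin{equation}
D(p\|q)=s\,r_K(\mathbf t)-B_s(\mathbf t), \label{eq:identity}
\end{equation}
where
\[
r_K(\mathbf t)=\sum_ip_it_i,\qquad
B_s(\mathbf t)=\sum_ip_i\log\frac{1-e^{-(1+s)\Delta_i}}{1-e^{-\Delta_i}}.
\]
The $p_i$ do not depend on $s$, and $0\le B_s(\mathbf t)\le B_\infty(\mathbf t)=-\sum_ip_i\log(1-e^{-\Delta_i})<\infty$. Hence \eqref{eq:verdu} yields $\dot C_K(0)=\sup_{\mathbf t}r_K(\mathbf t)$.

To evaluate the supremum, put $t_i'=t_{i+1}-t_1$. Then $r_1=0$ and
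\begin{equation}
r_K(\mathbf t)=e^{-t_1}\bigl(t_1+r_{K-1}(\mathbf t')\bigr). \label{eq:rec}
\end{equation}
For $0\le c<1$, the function $t\mapsto e^{-t}(t+c)$ increases strictly up to $t=1-c$, where it equals $e^{c-1}$, and then decreases strictly. By induction, $\max r_K=c_K$, which proves Part~1).

We record three consequences for later use. The maximizer $\boldsymbol\tau$ of $r_K$ has the gaps $1-c_{K-1},\ldots,1-c_1$, in this order. The same induction shows that
\begin{equation}
r_K(\mathbf t)\to c_K\quad\text{implies}\quad\mathbf t\to\boldsymbol\tau, \label{eq:stable}
\end{equation}
because \eqref{eq:rec} forces first $t_1\to1-c_{K-1}$ and then $r_{K-1}(\mathbf t')\to c_{K-1}$. Finally, since $e^{-\tau_1}=c_K$, splitting off the first cell shows that $B_\infty(\boldsymbol\tau)$ obeys the recursion for $b_K$ in \eqref{eq:const}. Thus
\begin{equation}
B_\infty(\boldsymbol\tau)=b_K,\qquad \kappa_K=b_K\tau_{K-1}. \label{eq:kappa}
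\end{equation}

\subsection{Part 2)}
Let $\ell=\log(1/\Pow)$. For achievability, take $s=\ell/\tau_{K-1}$ and the quantizer \eqref{eq:radial} with $\mathbf t=\boldsymbol\tau$. Send $\xi$ with probability $\delta=\Pow/s$, and send $0$ otherwise. Then
\[
I(X;Y)=\delta D(p\|q)-D\bigl(\delta p+(1-\delta)q\,\big\|\,q\bigr).
\]
Relative entropy is at most the $\chi^2$-divergence, so by \eqref{eq:cell} the subtracted term is at most
\[
\delta^2\sum_i\frac{p_i^2}{q_i}\le\delta^2e^{s\tau_{K-1}}=\frac{\Pow}{s^2}.
\]
Together with \eqref{eq:identity} and \eqref{eq:kappa}, this gives
\[
C_K(\Pow)\ge\Pow\left(c_K-\frac{\kappa_K}{\ell}-\frac{\tau_{K-1}^2}{\ell^2}\right).
\]

For the converse we use the duality bound $I(X;Y)\le\E[D(P_{Y|X}(\cdot|X)\|\bar q)]$, which holds for every output law $\bar q$ (see, e.g., \cite{moser}). Choose $\bar q_i=(q_i+\eta)/(1+K\eta)$ with $\eta=\Pow/\ell^2$. Then
\begin{equation}
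I(X;Y)\le K\eta+\E[F(X)],\qquad F(\xi)=\sum_ip_i\log\frac{p_i}{q_i+\eta}. \label{eq:dual}
\end{equation}
Fix $0<\kappa<\kappa_K$. We claim that, for all sufficiently small $\Pow$,
\begin{equation}
F(\xi)\le|\xi|^2(c_K-\kappa/\ell)\quad\text{for all $\xi$ and all $f$.} \label{eq:claim}
\end{equation}
By \eqref{eq:dual}, the claim implies $C_K(\Pow)\le\Pow(c_K-\kappa/\ell+K/\ell^2)$ for small $\Pow$. Letting $\kappa\uparrow\kappa_K$ then completes the proof.

Suppose that \eqref{eq:claim} fails along a sequence $\Pow\downarrow0$. Since $F(0)\le0$, the offending inputs have $s>0$. By Lemma~\ref{lem:lr}, the offending quantizers may be taken of the form \eqref{eq:radial}. From $F\le D(p\|q)$ and \eqref{eq:identity} we obtain
\begin{equation}
\bigl(c_K-r_K(\mathbf t)\bigr)+\frac{B_s(\mathbf t)}s<\frac\kappa\ell. \label{eq:two}
\end{equation}
Both terms on the left are nonnegative, so both tend to zero. By \eqref{eq:stable}, $\mathbf t\to\boldsymbol\tau$.

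Data processing gives $F\le s-\log(1+s)\le s^2/2$, so $s$ is eventually bounded away from zero. Nor can $s$ have a finite limit point $s_*>0$, because $B_{s_*}(\boldsymbol\tau)/s_*>0$. Hence $s\to\infty$, and therefore $B_s(\mathbf t)\to b_K$.

Now bound the logarithm in $F$ by $\log(1/\eta)$ for the last cell, and by \eqref{eq:cell} for the other cells. This gives
\[
c_K-\frac\kappa\ell<\frac Fs\le c_K-e^{-t_{K-1}}\left(t_{K-1}-\frac{\log(1/\eta)}s\right).
\]
Since $\log(1/\eta)=\ell+2\log\ell$, it follows that $\liminf\ell/s\ge\tau_{K-1}$. But \eqref{eq:two} implies $\kappa>B_s(\mathbf t)\,\ell/s$. In the limit, $\kappa\ge b_K\tau_{K-1}=\kappa_K$, a contradiction. This proves \eqref{eq:claim}.

\section{Proof of Theorem~\ref{thm:mimo}}
\label{sec:p2}
\subsection{The Equality}
We show that the bound \eqref{eq:cell} survives in the vector case. Let $\lambda_j$ be the eigenvalues of the covariance matrix of $H\xi$. We may assume that they are not all zero. Let $P$ and $Q$ be the laws of $\tilde Y$ under the inputs $\xi$ and $0$. In an orthonormal eigenbasis,
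\begin{equation}
\frac{\mathrm dP}{\mathrm dQ}=\frac{e^{L}}{\prod_j(1+\lambda_j)},\qquad
L=\sum_j\frac{\lambda_j}{1+\lambda_j}|\tilde Y^{(j)}|^2. \label{eq:LR}
\end{equation}
Under $P$, the variable $L$ is a sum of independent exponentials with means $\lambda_j$. It thus has the law of $\|H\xi\|^2$, and $\E_P[e^{-L}]=\prod_j(1+\lambda_j)^{-1}$.

Convolutions of log-concave densities are log-concave, and a log-concave density has a log-concave survival function \cite{prekopa}. So $S(x)=P(L>x)$ is log-concave with $S(0)=1$, which implies $S(a+x)\le S(a)S(x)$ for $a,x\ge0$. This is the ``new better than used'' property of reliability theory \cite{barlow}. For a cell $A=\{a\le L<b\}$ with $0\le a<b\le\infty$, it yields
\[
P(L-a>x\mid A)=\frac{(S(a+x)-S(b))^+}{S(a)-S(b)}\le\frac{S(a+x)}{S(a)}\le S(x).
\]
Given $A$, the variable $L-a$ is therefore stochastically smaller than the unconditioned $L$. By \eqref{eq:LR},
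\[
\frac{Q(A)}{P(A)}=e^{-a}\,\frac{\E_P[e^{-(L-a)}\mid A]}{\E_P[e^{-L}]}\ge e^{-a}.
\]
By Lemma~\ref{lem:lr}, only cells of this form need be considered. Averaging $\log(P(A)/Q(A))\le a$ over the cells gives
\[
D(p\|q)\le R_K(\|H\xi\|^2)=s\,R_K(\|Hu\|^2),\qquad u=\xi/\|\xi\|.
\]

Conversely, fix $u$ and $\mathbf t$, send $\xi=\sqrt s\,u$, and use the cells $\{st_i\le L<st_{i+1}\}$. By \eqref{eq:LR}, $\log(p_i/q_i)\ge st_i-\sum_j\log(1+\lambda_j)$. The $\lambda_j$ are proportional to $s$, so as $s\to\infty$
\[
D(p\|q)\ge s\sum_it_i\Pr\bigl(t_i\le\|Hu\|^2<t_{i+1}\bigr)-O(\log s).
\]
In view of \eqref{eq:verdu}, this proves the equality in \eqref{eq:mimo}.

\subsection{The Inequality}
Since $\max_u\E\|Hu\|^2=\lambda_{\max}(\E[H^\dagger H])$, it suffices to show that $R_K(G)\ge c_K\E[G]$ whenever the survival function $S$ of $G$ is continuous, log-concave, and strictly decreasing on $[0,\infty)$ with $S(0)=1$. For $K=2$ this follows from the known bound $\Pr(G\ge\E[G])\ge1/e$ \cite{barlow}, and it is familiar from the theory of posted prices \cite{dry}. We argue by induction, starting from $R_1=0$.

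The inverse $\psi$ of $-\log S$ is concave with $\psi(0)=0$, and $G$ is distributed as $\psi$ of a unit-mean exponential. Put $a=1-c_K$ and $t=\psi(a)$, so that $S(t)=e^{-a}=c_{K+1}$. The induction hypothesis applies to the law of $G-t$ given $G\ge t$. Choosing $t_1=t$ in \eqref{eq:RK} thus gives
\[
R_{K+1}(G)\ge c_{K+1}t+c_K\E[(G-t)^+]
=c_{K+1}\int_0^a\psi'(x)\dd x+c_K\int_a^\infty\psi'(x)e^{-x}\dd x.
\]
Since $\E[G]=\int_0^\infty\psi'(x)e^{-x}\dd x$, we obtain $R_{K+1}(G)-c_{K+1}\E[G]\ge\int_0^\infty\psi'w$, where
\[
w(x)=\begin{cases}c_{K+1}(1-e^{-x})\ge0,&x\le a,\\ (c_K-c_{K+1})e^{-x}\le0,&x>a.\end{cases}
\]
We have $\int_0^\infty w=c_{K+1}(a+c_K-1)=0$. As $\psi'$ is nonincreasing, $\int\psi'w\ge\psi'(a)\int w=0$. This completes the induction.

\section{Proof of Theorem~\ref{thm:iff}}
\label{sec:p3}
Let $G=|H|^2$. Let $D_v$ be the relative entropy between the laws of $Y$ under the inputs $\xi$ and $0$ given $V=v$, and let $D_{v,h}$ be the same quantity given $(V,H)=(v,h)$. By \eqref{eq:verdu}, $\dot C_K(0)=\sup_{\xi,f}\E[D_V]/s$. Convexity and data processing give, respectively,
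\begin{equation}
D_v\le\E[D_{v,H}\mid V=v],\qquad D_{v,h}\le s|h|^2. \label{eq:dom}
\end{equation}
Hence $\dot C_K(0)\le1$.

\subsection{Sufficiency}
We adapt the coherent scheme of \cite{KL12}. List the positive atoms of $G$ given $V=v$ in increasing order as $g_1(v),g_2(v),\ldots$ Set $g_0(v)=0$, and set the unused values up to $g_K(v)$ to $\infty$. These functions are measurable, because $g_{i+1}(v)$ is the infimum of the rational $t$ with $\Pr(g_i(v)<G\le t\mid V=v)>0$.

Fix $0<\mu<1$ and use the cells $\mu sg_i(v)\le|\tilde y|^2<\mu sg_{i+1}(v)$. Given $V=v$ we have $q_i\le e^{-\mu sg_i(v)}$, and the entropy of $Y$ is at most $\log K$. Thus, with $Y$ generated by the input $\xi=\sqrt s$,
\[
\E[D_V]\ge\mu s\,\E[g_Y(V)]-\log K.
\]
As $s\to\infty$, we have $|\sqrt sH+Z|^2/s\to G$, so almost surely $g_Y(V)\ge G$ for all large $s$. Fatou's lemma gives $\dot C_K(0)\ge\mu\E[G]=\mu$, and we let $\mu\uparrow1$.

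\subsection{Necessity}
We need two estimates for the channel with a fixed fading value.

\begin{lemma}
\label{lem:shift}
Let $p$ and $q$ be the images of $P=\CN(a,1)$ and $Q=\CN(0,1)$ under a $K$-level quantizer, and let $u=|a|^2$. Then
\begin{equation}
D(p\|q)\le u\left(1-\frac{\pi e^{-4u}}{8K^2}\right). \label{eq:small}
\end{equation}
Moreover, if $q_i=e^{-z}$ with $z>u$, then
\begin{equation}
p_i\le e^{-(\sqrt z-\sqrt u)^2}. \label{eq:large}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The case $u=0$ is trivial. Otherwise let $\Lambda=\mathrm dP/\mathrm dQ$. Under $Q$, $\log\Lambda$ is Gaussian with mean $-u$ and variance $2u$, so the density of $\Lambda$ is at most $\beta=e^{2u}/\sqrt{4\pi u}$. Let $\bar\Lambda$ equal $p_i/q_i$ on cell $i$, and define the probability measure $\bar P$ by $\mathrm d\bar P=\bar\Lambda\dd Q$. Since $\bar\Lambda$ takes at most $K$ values, $Q(|\Lambda-\bar\Lambda|\le x)\le2K\beta x$. Therefore $\E_Q|\Lambda-\bar\Lambda|\ge1/(4K\beta)$. By Pinsker's inequality,
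\[
u-D(p\|q)=D(P\|\bar P)\ge\tfrac12\bigl(\E_Q|\Lambda-\bar\Lambda|\bigr)^2\ge\frac1{32K^2\beta^2},
\]
which is \eqref{eq:small}. For $\alpha>1$, H\"older's inequality gives
\[
p_i\le(\E_Q[\Lambda^\alpha])^{1/\alpha}q_i^{1-1/\alpha}=e^{(\alpha-1)u-(1-1/\alpha)z}.
\]
The choice $\alpha=\sqrt{z/u}$ yields \eqref{eq:large}.
\end{IEEEproof}

Take a sequence of pairs $(\xi,f)$ along which $\E[D_V]/s\to\dot C_K(0)$. Passing to a subsequence, we may assume that $s$ is bounded or tends to infinity. We show that
\begin{equation}
\limsup D_v/s<\E[G\mid V=v] \label{eq:strict}
\end{equation}
for every $v$ that violates the condition of the theorem and has $\E[G\mid V=v]<\infty$. If such $v$ have positive probability, then \eqref{eq:dom} and the reverse Fatou lemma give $\dot C_K(0)<1$.

Suppose first that $s\le s_0$ along the sequence. By \eqref{eq:dom} and \eqref{eq:small},
\[
\frac{D_v}s\le\E[G\mid V=v]-\frac{\pi}{8K^2}\E\bigl[Ge^{-4s_0G}\bigm|V=v\bigr].
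\]
Given $V=v$, the variable $G$ is not almost surely zero, so \eqref{eq:strict} follows.

Suppose next that $s\to\infty$. For the quantizer $f(\cdot,v)$, write $q_i=e^{-s\theta_i}$. Pass to a subsequence that attains the upper limit in \eqref{eq:strict} and along which each $\theta_i$ converges to some $\theta_i^*\in[0,\infty]$. At least one $\theta_i^*$ is zero, because $\max_iq_i\ge1/K$.

Fix $h$, and let $p_i(h)$ be the cell probabilities given $H=h$. Then $D_{v,h}/s\le\sum_ip_i(h)\theta_i$. If $\theta_i^*>|h|^2$, then \eqref{eq:large} shows that eventually
\[
p_i(h)\theta_i\le\theta_i\,e^{-s(\sqrt{\theta_i}-|h|)^2},
\]
and the right side tends to zero, also when $\theta_i^*=\infty$. Hence
\[
\limsup D_{v,h}/s\le\max\{\theta_i^*:\theta_i^*\le|h|^2\}.
\]
This maximum is strictly less than $|h|^2$ unless $|h|^2$ is one of the $\theta_i^*$. At most $K-1$ of these are positive, so by the choice of $v$ the strict inequality has positive conditional probability. Now \eqref{eq:strict} follows from \eqref{eq:dom} and the reverse Fatou lemma.

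\section{Proof of Theorem~\ref{thm:memory}}
\label{sec:p4}
\subsection{Upper Bounds}
We first sharpen the single-letter bound for $K=2$. For the quantizer \eqref{eq:radial} with fixed $t_1=t>0$, we have $p_1=e^{-t}$ and $q_1=e^{-(1+s)t}$. Therefore
\[
\frac{\partial}{\partial s}D(p\|q)=t\,\frac{p_1-q_1}{1-q_1}
=\frac{ts}{1+s}\,\frac{m(ts)}{m(t+ts)},\qquad m(x)=\frac{e^x-1}x.
\]
The middle expression is at most $te^{-t}\le1/e$. Since $m(x)=\int_0^1e^{xy}\dd y$, Chebyshev's integral inequality gives $m(t+ts)\ge m(t)m(ts)$. The derivative is thus also at most $\frac{s}{1+s}\cdot\frac{t^2}{e^t-1}$. The second factor is largest at the positive root $t=1.593\ldots$ of $t=2(1-e^{-t})$, where it equals $t(2-t)<0.65$. Integrating from $s=0$ and using Lemma~\ref{lem:lr}, we obtain for every one-bit quantizer
\begin{equation}
D(p\|q)\le\Phi(s)=\int_0^s\min\left\{\frac1e,\frac{0.65\,x}{1+x}\right\}\dd x. \label{eq:Phi}
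\end{equation}

Next fix a codeword $x_1,\ldots,x_n$ and put $s_k=|x_k|^2$. With all laws conditioned on this codeword, the chain rule gives
\begin{equation}
D(P_{Y^n}\|q^{\otimes n})=\sum_k\bigl[D(P_{Y_k}\|q)+I(Y_k;Y^{k-1})\bigr]
\le\sum_k\bigl[\Phi(s_k)+I(Y_k;\hat H_k)\bigr]. \label{eq:chain}
\end{equation}
The inequality uses \eqref{eq:Phi} and the conditional independence of $Y_k$ and $Y^{k-1}$ given $\hat H_k$. The latter holds because $(H_k-\hat H_k,Z_k)$ is independent of the past fading and noise.

We bound $I(Y_k;\hat H_k)$ by the conditional entropy-power argument of Bergmans \cite{bergmans}. If $\epsilon^2=1$, this information is zero. Otherwise, normalize $\hat H_k$ and $\tilde Y_k$ to $\CN(0,1)$ variables $U$ and $U'$. After a phase rotation,
\[
U=\sqrt\gamma\,U'+\sqrt{1-\gamma}\,U'',\qquad\gamma=(1-\epsilon^2)\frac{s_k}{1+s_k},
\]
with $U''\sim\CN(0,1)$ independent of $U'$. The entropy power inequality states that $e^{h(A+B)}\ge e^{h(A)}+e^{h(B)}$ for independent complex $A$ and $B$, where $h(\cdot)$ is differential entropy. Apply it given each value of $Y_k$, and average using the convexity of $x\mapsto\log(\gamma e^x+c)$ for $c>0$. This gives
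\[
h(U|Y_k)\ge\log\bigl(\gamma e^{h(U'|Y_k)}+(1-\gamma)\pi e\bigr).
\]
Since $Y_k$ is binary, $h(U'|Y_k)\ge\log(\pi e/2)$. Hence
\begin{equation}
I(Y_k;\hat H_k)\le J_\epsilon(s_k),\qquad
J_\epsilon(s)=-\log\left(1-\frac{(1-\epsilon^2)s}{2(1+s)}\right). \label{eq:J}
\end{equation}

The mutual information between the message and $Y^n$ is at most the average of the left side of \eqref{eq:chain} over the codewords. Fano's inequality thus yields
\begin{equation}
\dot C_2(0)\le\sup_{s>0}\frac{\Phi(s)+J_\epsilon(s)}s. \label{eq:upper}
\end{equation}
If the decoder knows the fading, we condition the relative entropy in \eqref{eq:chain} on $H^n$. It then equals $\sum_k[D(P_{Y_k}\|q)+I(Y_k;H_k)]$. The argument above, with $H_k$ in place of $\hat H_k$, gives \eqref{eq:upper} with $\epsilon=0$.

For Part~1), note that $J_\epsilon\le J_0$ and that
\[
\frac12-J_0'(s)=\frac12-\frac1{(1+s)(2+s)}=\frac s{1+s}\cdot\frac{s+3}{2s+4}.
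\]
This is at least $0.65\,s/(1+s)$ for $s\le4/3$, and at least $13/35>1/e$ for $s\ge4/3$. Hence $\Phi'+J_0'\le1/2$, and the right side of \eqref{eq:upper} is at most $1/2$.

For Part~2), the function $s/e-\Phi(s)$ is concave and nondecreasing and vanishes at zero. At $s=1$ it equals $1/e-0.65(1-\log2)>0.168$. It is therefore at least $0.168\min\{s,1\}$. On the other hand, if $\epsilon^2\ge0.7$, then the convexity of $x\mapsto-\log(1-0.15x)$ gives
\[
J_\epsilon(s)\le\frac s{1+s}\log\frac1{0.85}\le0.163\min\{s,1\}.
\]
Thus $\Phi(s)+J_\epsilon(s)\le s/e$, and \eqref{eq:upper} gives $\dot C_2(0)\le1/e$.

\subsection{Lower Bounds}
We use orthogonal on-off signals, as in \cite{verdu90,sethuraman}. Fix $\xi\ne0$, and let $Y_k=1$ exactly when $|\tilde Y_k|^2\ge1+s$. Then $p_1=1/e$ and $q_1=e^{-(1+s)}$. Under the constant input $\xi$, the process $\{Y_k\}$ is stationary and ergodic, because the fading is so and the noise is i.i.d. Let $W(\cdot|\cdot)$ be the conditional law of $Y_2$ given $Y_1$ for this process, and put
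\[
\Gamma=\E\left[\log\frac{W(Y_2|Y_1)}{q_{Y_2}}\right]=D(p\|q)+I(Y_1;Y_2)>0.
\]

Give each of $M$ messages its own block of $N$ time slots. The transmitter sends $\xi$ throughout the block of its message and zero elsewhere. For each block, the decoder computes the score $T=\sum_{k=2}^N\log(W(Y_k|Y_{k-1})/q_{Y_k})$. It looks for a unique block with $T>N(\Gamma-\delta)$, where $0<\delta<\Gamma/2$.

By the ergodic theorem, the correct block passes this test with probability tending to one. In a silent block the outputs are i.i.d.\ with law $q$, so $\E[e^T]=1$, and the block passes with probability at most $e^{-N(\Gamma-\delta)}$. The error probability thus vanishes for $M=\lfloor e^{N(\Gamma-2\delta)}\rfloor$. The codewords have energy $Ns$, and $\Gamma\ge p_1\log(1/q_1)-H(Y_2|Y_1)$, where $H(\cdot|\cdot)$ is conditional entropy. Hence
\begin{equation}
\dot C_2(0)\ge\frac\Gamma s\ge\frac1e+\frac{1/e-H(Y_2|Y_1)}s. \label{eq:lower}
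\end{equation}
Letting $s\to\infty$ gives $\dot C_2(0)\ge1/e$, which completes Parts~1) and~2).

For Part~3), it suffices to find an $s$ with $H(Y_2|Y_1)<1/e$. Let $\vartheta=\arccos(\rho s/(1+s))$. Since $\arccos0.96<0.284$, we can choose $s$ so large that $\vartheta\le0.284$. Let $A$ and $B$ be independent $\CN(0,1)$, and put $\zeta(x)=|A\cos x+B\sin x|$. The pair $(|\tilde Y_1|,|\tilde Y_2|)/\sqrt{1+s}$ has the law of $(\zeta(0),\zeta(\vartheta))$. So $\Pr(Y_1\ne Y_2)$ is at most the expected number of crossings of level one by $\zeta$ on $[0,\vartheta]$.

The density of $\zeta(x)$ at one is $2/e$. The derivative $\zeta'(x)$ is independent of $\zeta(x)$ and is Gaussian with mean zero and variance $1/2$. By Rice's formula for the Rayleigh envelope \cite{rice}, the expected number of crossings is
\[
\vartheta\cdot\frac2e\cdot\E|\zeta'(0)|=\frac{2\vartheta}{e\sqrt\pi}<0.118.
\]
By Fano's inequality, $H(Y_2|Y_1)$ is at most the binary entropy of $0.118$, which is less than $0.363<1/e$. Together with \eqref{eq:lower}, this proves Part~3).

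\begin{thebibliography}{99}
\bibitem{verdu90} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.
\bibitem{viterbi} A.~J. Viterbi and J.~K. Omura, \emph{Principles of Digital Communication and Coding}. McGraw-Hill, 1979.
\bibitem{KL13} T.~Koch and A.~Lapidoth, ``At low SNR, asymmetric quantizers are better,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013. arXiv:1201.2523.
\bibitem{zhang} P.~Zhang, F.~M.~J. Willems, and L.~Huang, ``Investigations of noncoherent OOK based schemes with soft and hard decisions for WSNs,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{KL12} T.~Koch and A.~Lapidoth, ``One-bit quantizers for fading channels,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2012. arXiv:1112.5314.
\bibitem{mezghani} A.~Mezghani and J.~A. Nossek, ``Analysis of 1-bit output noncoherent fading channels in the low SNR regime,'' in \emph{Proc. IEEE ISIT}, 2009. arXiv:1010.5524.
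\bibitem{gursoy} M.~C. Gursoy, ``The impact of hard-decision detection on the energy efficiency of phase and frequency modulation,'' arXiv:0712.3501.
\bibitem{verdu02} S.~Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{tsitsiklis} J.~N. Tsitsiklis, ``Extremal properties of likelihood-ratio quantizers,'' \emph{IEEE Trans. Commun.}, vol.~41, no.~4, 1993.
\bibitem{moser} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{barlow} R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
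\bibitem{dry} P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan, ``Revenue maximization with a single sample,'' \emph{Games Econ. Behav.}, vol.~91, 2015.
\bibitem{bergmans} P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
\bibitem{sethuraman} V.~Sethuraman and B.~Hajek, ``Capacity per unit energy of fading channels with a peak constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, 2005.
\bibitem{rice} S.~O. Rice, ``Statistical properties of a sine wave plus random noise,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.
\end{thebibliography}

\end{document}
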